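\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{The Debye law and the boson peak in a finite-range\\ random matrix model of a glass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The vibrational spectrum of the sparse Gaussian model $\hat M=\hat B\hat B^T$ on the cubic lattice is studied with all correlations between matrix elements retained. For every relative excess of bonds $0<\kappa\le1$ and every finite bond radius, including nearest-neighbor bonds, we prove that the Young modulus $E$ is positive and that the integrated density of states obeys the Debye law $N(\omega)\sim\omega^3/(6\pi^2E^{3/2})$. At $\kappa=0$ this law fails. As the radius grows at fixed $\kappa>0$, the relative error of the correlated Wishart approximation to $N(\omega)$ tends to zero uniformly over all $\omega>0$. For small $\kappa$ and a finite radius that is large enough depending on $\kappa$, it follows that the density of states, averaged over narrow frequency windows, has a boson peak. Its height is of order $\kappa^{-1/2}$ and its frequency is asymptotically proportional to $E$.
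\end{abstract}

\section{Introduction}

At low frequencies a glass has more vibrational modes than its elastic constants predict. The excess is seen as a maximum of the ratio of the vibrational density of states (VDOS) to its Debye value, the boson peak. Effective medium theories describe this maximum \cite{Schirmacher,Wyart10}, and in weakly connected solids it is attributed to the small excess of bonds over degrees of freedom \cite{WNW}.

Conyuh, Beltukov and Parshin \cite{CBP}, continuing \cite{BKP}, proposed a nearest-neighbor random matrix model in which the relative excess $\kappa$ is the only parameter. Keeping only pairwise correlations, they replaced it by a correlated Wishart ensemble \cite{Burda} and obtained the Debye law, the modulus $E=2\kappa$ and a boson peak at $\omega_b\propto E$. Conyuh and Beltukov \cite{CB} found the crossover region and the structure factor in the same approximation. They also observed numerically that it becomes accurate as the bond radius grows. To our knowledge, neither the Debye law nor the positivity of $E$ has been proved for the sparse model itself. Convergence of spectra at a fixed frequency would not suffice, because $E$ and the Debye level are defined by the limit $\omega\to0$.

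The relation between the bottom of the spectrum and the homogenized operator goes back to Kozlov for uniformly elliptic media, see \cite{Najar}. Homogenization is also known for degenerate media whose local ellipticity constant satisfies moment conditions \cite{NSS,BFO,FHS}. These results do not apply here. A site carries six differences of displacements and at most two bonds, so its local ellipticity constant is zero. There is also no maximum principle.

In the present paper we treat the sparse model directly. Theorem~\ref{t1} gives $E>0$ and the Debye law for the integrated VDOS, for all $0<\kappa\le1$ and all bond radii, including the model of \cite{CBP}. Theorem~\ref{t2} shows that for large radius the integrated VDOS of \cite{CBP,CB} has a small relative error at all frequencies at once. Theorem~\ref{t3} gives the boson peak in the window-averaged VDOS, for small $\kappa$ and a large but finite radius. We do not prove that there is a peak for nearest-neighbor bonds. The main new tool is a rigidity estimate whose constants do not depend on the radius.

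\section{Random matrix model}

Atoms of unit mass occupy the sites of $\Z^3$ and have scalar displacements $u(x)$. For lattice points, $|x|$ is the maximum norm, and $\Lambda_j=\{x:|x|\le j\}$. Let
\[
Du(y)=\big(u(y+e)-u(y)\big)_e\in\R^6,
\]
where $e$ runs over the six unit vectors. We call a pair $(y,e)$ a directed edge.

Fix an integer $R\ge0$ and put $r=2R+1$, $n=r^3$. Let $\eta_x$ be independent Bernoulli variables with mean $\kappa\in[0,1]$. The site $x$ carries $1+\eta_x$ bonds. A bond $b$ located at $x_b$ is a column $a_b$ of the matrix $\hat B$, defined by
\begin{equation}
a_b\cdot u=n^{-1/2}\sum_{y\in x_b+\Lambda_R}\xi_{b,y}\cdot Du(y).
\end{equation}
Here $\xi_{b,y}$ are independent standard Gaussian vectors in $\R^6$, independent of $\eta$. The dynamical matrix $\hat M=\hat B\hat B^T$ is nonnegative and obeys the sum rule $a_b\cdot1=0$. For $R=0$ this is the infinite-volume form of the model of \cite{CBP}. The idea of increasing the radius at fixed pairwise correlations is taken from \cite{CB}.

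Given $\eta$ and a fixed $u$, the numbers $a_b\cdot u$ are independent centered Gaussians with variances $s_u(x_b)^2$, where
\begin{equation}
s_u(x)^2=(u,\hat C_xu)=\frac1n\sum_{y\in x+\Lambda_R}|Du(y)|^2 .
\end{equation}
For every $R$, the matrix $\hat C=\sum_x\hat C_x=D^TD$ is the correlation matrix of \cite{CBP}. Its Fourier symbol is $\varepsilon(k)=8\sum_{i=1}^3\sin^2(k_i/2)$. We write $\int_k=(2\pi)^{-3}\int_{[-\pi,\pi]^3}dk$ and $I_1=\int_k1/\varepsilon\approx0.126365$.

Almost surely $|a_b|=O(\sqrt{\log(2+|x_b|)})$. Multiplication by slowly varying cutoffs then shows that finitely supported functions are a core for $\hat B^T$ on its maximal domain in $\ell^2$. We take $\hat M$ to be the self-adjoint operator of the form $\|\hat B^Tu\|^2$.

Angular brackets denote the average over the disorder. For bounded random operators that are covariant under translations, $\tau(\hat X)=\langle\operatorname{tr}\hat X(0,0)\rangle$ is the trace per site. It is cyclic, so the norm $\|\hat X\|_2=\tau(\hat X^T\hat X)^{1/2}$ obeys the usual Hilbert--Schmidt inequalities. The integrated VDOS \cite{PF} and the Young modulus are
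\begin{equation}\label{defs}
N_R(\omega)=\tau\big(1_{[0,\omega^2]}(\hat M)\big),\qquad
E_R=\inf_\chi\Big\langle\sum_{x_b=0}\big(a_b\cdot(X_1+\chi)\big)^2\Big\rangle .
\end{equation}
Here $X_i(x)=x_i$ is an affine displacement. The nonaffine part $\chi$ runs over bounded stationary fields, so that $\chi(x)$ is a fixed bounded function of the disorder translated by $x$. The choice $\chi=0$ gives $E_R\le2(1+\kappa)$.

Unless stated otherwise, $0<\kappa\le1$, and the positive constants $c,C$ depend on $\kappa$ only. In particular they do not depend on $R$.

\section{Rigidity above the Maxwell threshold}

We first show that a local deformation is very unlikely to have a small energy. Put $\varphi(x)=(1+|x|/r)^{-8}$ and
\[
\mathcal U=\{u:\ s_u(0)=1,\ \ \varphi(y)s_u(y)^2\le1\text{ for all }y\in r\Z^3\},\qquad
w=\inf_{u\in\mathcal U}\frac1n\sum_b\varphi(x_b)(a_b\cdot u)^2 .
\]
Modulo constants, $\mathcal U$ is compact in the product topology. Hence $w$ is the limit of the minima of the partial sums, and it is measurable.

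\begin{proposition}\label{p1}
There is $m_0(\kappa)$ such that $\Prob(w<e^{-2m})\le e^{-9m/2}$ for all $R\ge0$ and all integers $m\ge m_0$. In particular, $\av{w^{-2}}\le C$.
\end{proposition}

The proof rounds $u$ to an integer function and compares the number of such functions with the probability that one of them has a small energy. This is the net method for rectangular random matrices \cite{LPRT}, with a form of random rounding, cf.\ \cite{Livshyts}. The comparison of excess bonds in a box with the degrees of freedom on its surface is the idea of \cite{WNW}. Here the count must work for deformations of any shape, and in the presence of regions with no excess bonds.

In this section $m$ is large, and $o(1)$ refers to $m\to\infty$, uniformly in $R$ and $u$. We use the scales
\[
\ell=\lceil m^{1/2}\rceil,\qquad K=m^{3/4},\qquad \lambda=m^3r,\qquad L=m^4r,
\]
so that $|\Lambda_L|\le27m^{12}n$.

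\subsection{Counting integer displacements}

Consider three events.
\begin{itemize}
\item[(G1)] For each $x\in\Lambda_L$, the mean of $\eta$ over $x+\Lambda_{\ell r}$ is at least $\kappa/2$.
\item[(G2)] For each $x\in\Lambda_2$ and each $e$, there is $0\le t\le m^2$ with $\eta_{x+t(R+1)e}=1$.
\item[(G3)] For each $y\in r\Z^3\cap\Lambda_L$, the matrix of the coefficients $n^{-1/2}\xi$ of the bonds located in $y+\Lambda_R$ has norm at most $m$. Its rows are indexed by bonds and its columns by directed edges.
\end{itemize}
By the Chernoff bound, (G1) fails with probability at most $27m^{12}ne^{-\kappa\ell^3n/8}$. The event (G2) fails with probability at most $Ce^{-\kappa m^2}$. Each matrix in (G3) has at most $2n$ rows and $48n$ columns, with independent centered Gaussian entries of variance at most $1/n$. Using $1/4$-nets of the two unit spheres, we see that (G3) fails with probability at most $27m^{12}9^{50n}e^{-nm^2/8}$. So all three events hold with probability at least $1-e^{-5m}$.

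Let $\psi(t)=\frac12\log(1+t^2)$. For an integer-valued function $v$ put
\[
h(y,e)=\psi\big(v(y+e)-v(y)\big),\qquad H(x)=\psi(s_v(x)),\qquad A(x)=\min(1,s_v(x)^2).
\]
Note that $A\le3H$. For $0\le j<L$ and $i\in\{1,2,3\}$, let $\mathcal T_{j,i}$ consist of the undirected edges of $\Lambda_j$ that are parallel to the $i$th axis or have both ends on the surface $|x|=j$. These edges connect $\Lambda_j$. Define
\begin{align*}
\mathcal S_{j,i}(v)&=\sum_{\mathcal T_{j,i}}\Big((1+1/m)\,h+14\log m\cdot1_{h\ne0}\Big),\\
\mathcal I_j(v)&=\sum_{x\in\Lambda_{j-R-1}}(1+\eta_x)\big(H(x)-17\log m\cdot A(x)\big).
\end{align*}
Both depend only on $v|_{\Lambda_j}$, modulo constants.

\begin{lemma}\label{l1}
Assume (G1) and (G2). For every $u\in\mathcal U$ there are $\delta\ge e^{-m}$, $\alpha\in[0,1)$, $j$ and $i$ such that $v=\lfloor u/\delta+\alpha\rfloor$ satisfies
\begin{equation}\label{gain}
\mathcal I_j(v)-\mathcal S_{j,i}(v)\ge4.6\,m+3n .
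\end{equation}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{p1}, given the lemma]
Suppose that (G1)--(G3) hold and $w<e^{-2m}$. Take $u\in\mathcal U$ for which the functional defining $w$ is less than $e^{-2m}$, and take $v$ from the lemma. All differences of $v-u/\delta$ are at most one in modulus. Hence
\begin{equation}\label{small}
\sum_{x_b\in\Lambda_{j-R-1}}(a_b\cdot v)^2\le2(1+m^4)^8n+2\cdot27m^{12}\cdot m^2\cdot48n\le m^{34}n .
\end{equation}

Now fix $\eta,j,i$ and an arbitrary $v:\Lambda_j\to\Z$ with $v(0)=0$. By the exponential Markov inequality, the left side of (\ref{small}) is at most $m^{34}n$ with probability at most
\[
e^{n/2}\prod_{x_b\in\Lambda_{j-R-1}}\big(1+m^{-34}s_v(x_b)^2\big)^{-1/2}\le e^{n/2-\mathcal I_j(v)} .
\]
We used $\psi(m^{-17}s)\ge\psi(s)-17\log m\cdot\min(1,s^2)$. The function $v$ is determined by its differences along a spanning tree in $\mathcal T_{j,i}$, so
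\[
\sum_ve^{-\mathcal S_{j,i}(v)}\le\Big(1+2m^{-14}\sum_{d\ge1}d^{-1-1/m}\Big)^{|\Lambda_L|}\le e^n .
\]
Therefore the probability that some $j,i,v$ satisfy both (\ref{gain}) and (\ref{small}) is at most $3Le^{-4.6m-3n/2}\le3m^4e^{-4.6m}$. Adding $e^{-5m}$ proves the proposition.
\end{proof}

The next two subsections prove Lemma~\ref{l1}. The disorder and $u\in\mathcal U$ are fixed there.

\subsection{Choice of the rounding and of the box}

Let
\[
\theta(t)=\frac{(e^{-t/\lambda}-e^{-m})_+}{1-e^{-m}},\qquad\theta_x=\theta(|x|),\qquad[f]=\sum_x\theta_xf(x).
\]
The weight $\theta_x$ vanishes for $|x|\ge L$, and
\begin{equation}\label{slow}
|\theta(t)-\theta(t')|\le C\lambda^{-1}|t-t'|\,(\theta(t)+e^{-m})\qquad\text{if }|t-t'|\le\lambda .
\end{equation}

One of the eight closed octants $O$ of $\Lambda_R$ carries at least $1/8$ of $\sum_{\Lambda_R}|Du|^2$. For $x\in O$ we have $O\subset x+\Lambda_R$. Thus
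\begin{equation}\label{oct}
s_u\ge8^{-1/2}\ \text{ on }O,\qquad|O|=(R+1)^3\ge n/8 .
\end{equation}
Put $\delta_p=e^{-m+pK}$ and $\nu_p=[1_{s_u>\delta_p}]$ for $0\le p\le2\lceil20\log m\rceil$. Then $n/16\le\nu_p\le27m^{12}n$. Since $2^{20\log m}>m^{13}$, there is an odd $p$ in this range with $\nu_{p-1}\le2\nu_{p+1}$. Choose $\delta=\delta_p$, so that $\log(1/\delta)=(1-o(1))m$.

For every $\alpha$ we have $|s_v-s_u/\delta|\le\sqrt6$, and therefore $[H]\ge(K-1)\nu_{p+1}$. Let $\alpha$ be uniform on $[0,1)$. If $u/\delta$ changes by $d$ across an edge, then the change of $v$ has mean square at most $d^2+|d|$. So the mean of $s_v(x)^2$ is at most $4e^{-K}$ wherever $s_u(x)\le\delta_{p-1}$. We can thus fix $\alpha$ such that $[A]\le\nu_{p-1}+108m^{12}ne^{-K}\le3\nu_{p+1}$. For this choice,
\begin{equation}\label{AH}
[A]+n\le C[H]/K .
\end{equation}

The cubes $y+\Lambda_R$, $y\in r\Z^3$, tile the lattice. Hence $s_u\le Cm^{16}$ and $H\le2m$ on $\Lambda_{2L}$. With (\ref{AH}) this gives
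\begin{equation}\label{tail}
\sum_{x\in\Lambda_{2L}}(\theta_x+e^{-m})H(x)\le2[H].
\end{equation}
By (\ref{slow}) and (\ref{tail}), if $0\le f\le CH$, then changing the argument of the weight by at most $t\le\lambda$ changes $[f]$ by at most $C(t/\lambda)[H]$.

Now choose $i$ uniformly, and choose $j$ independently, so that $j\ge t$ has probability $\theta(t)$ for integers $t\ge0$. An edge with an end at $y\in\Lambda_L$ belongs to $\mathcal T_{j,i}$ with probability at most
\[
\theta_y/3+C\lambda^{-1}(\theta_y+e^{-m})\le\theta_x/3+Cm^{-3}(\theta_x+e^{-m})\qquad\text{for any }x\in y+\Lambda_R .
\]
No other edges occur. We average this bound over $x$ and count each undirected edge as one half of its two directed edges. It follows that the mean of $\sum_{\mathcal T_{j,i}}h$ is at most $[\bar h]+Cm^{-3}[H]$, where
\[
\bar h(x)=\frac1{6n}\sum_{y\in x+\Lambda_R}\sum_eh(y,e)\le H(x)
\]
by Jensen's inequality. Since $v$ is integer-valued, the corresponding local average of $1_{h\ne0}$ is at most $A(x)$. So the mean of $\sum_{\mathcal T_{j,i}}1_{h\ne0}$ is at most $[A]+Cm^{-3}[H]$. In the mean of $\mathcal I_j$, the site $x$ has weight $\theta(|x|+R+1)$. Using (\ref{AH}), we conclude that for some $j,i$
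\begin{equation}\label{reduce}
\mathcal I_j-\mathcal S_{j,i}-3n\ge\mathcal X-C\frac{\log m}K[H],\qquad
\mathcal X=[\Gamma]+[\eta H],\quad\Gamma=H-\bar h .
\end{equation}

\subsection{The excess of bonds}

Since $\ell\log m=o(K)$, Lemma~\ref{l1} follows from (\ref{reduce}) and the two bounds
\begin{equation}\label{two}
[H]\le C\ell\,\mathcal X,\qquad\mathcal X\ge(5-o(1))m .
\end{equation}
Both rest on the fact that $\Gamma$ controls the variation of $H$:
\begin{align}
\Gamma(x)&\ge\tfrac16\big(H(x)-H(x+z)\big)_+\qquad\text{if }|z_1|+|z_2|+|z_3|\le R+1,\label{v1}\\
\Gamma(x)&\ge\beta\sum_e\big(H(x)-H(x+(R+1)e)\big)_+ ,\label{v2}
\end{align}
where $\beta=1/6$ for $R=0$ and $\beta=1/9$ for $R\ge1$.

For $R=0$ these inequalities follow from $h(x,e)\le\min(H(x),H(x+e))$. Let $R\ge1$. By Jensen's inequality, the mean of $h$ over any $n$ or more of the $6n$ directed edges entering $s_v(x)$ is at most $H(x)$. In (\ref{v1}), the cubes around $x$ and $x+z$ share at least $nR/r\ge n/3$ sites. We choose $2n$ common directed edges, on which the mean of $h$ is at most $\min(H(x),H(x+z))$. On the other $4n$ it is at most $H(x)$. This gives (\ref{v1}). For $z=\pm(R+1)e$ the two overlaps are disjoint. Splitting the edges into three groups of $2n$ and averaging over the three axes gives (\ref{v2}).

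\emph{The first bound in (\ref{two}).} Any $z\in\Lambda_{\ell r}$ can be reached from $0$, within this box, by at most $6\ell$ steps of the kind allowed in (\ref{v1}). If $z^{(t)}$ are the starting points of the steps, then
\[
\eta_{x+z}H(x)\le\eta_{x+z}H(x+z)+6\sum_t\Gamma(x+z^{(t)}).
\]
Multiply by $\theta_x$, sum over $x$ and average over $z$. By (G1), (\ref{slow}) and (\ref{tail}),
\[
\tfrac\kappa2[H]\le[\eta H]+36\ell[\Gamma]+C\ell^2m^{-3}[H].
\]
The last term can be absorbed on the left.

\emph{The second bound in (\ref{two}).} We claim that for each $e$ there are points $x\in\Lambda_2$ with $s_u(x)\ge1/25$ whose rays $\{x+t(R+1)e:t=0,1,\dots\}$ are disjoint: eight points if $R\ge1$, and five if $R=0$. For $R\ge1$ take $O\cap\Lambda_1$ and use (\ref{oct}).

For $R=0$, suppose that at most four lines parallel to $e$ contain a point of $\Lambda_2$ with $|Du|\ge1/25$. Mark these lines. Call an edge of $\Lambda_2$ light if one of its ends lies on an unmarked line. Across a light edge $u$ changes by less than $1/25$. We check that each edge at the origin is light or can be bypassed by at most nine light edges.

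If the edge is parallel to $e$ and is not light, then one of the four neighboring lines is unmarked, and we go around the plaquette through it. If the edge is perpendicular to $e$, we work in the perpendicular plane and write it as $\{(0,0),(1,0)\}$. Its ends are joined by four edge-disjoint paths: the edge itself, two paths around plaquettes, and
\[
(0,0),(-1,0),(-1,1),(-1,2),(0,2),(1,2),(2,2),(2,1),(2,0),(1,0).
\]
If the marked points span at most three edges, one of these paths is light. Otherwise they form a unit square. Then either the edge is light, or it is a side of this square and the path around the opposite plaquette is light. Consequently $|Du(0)|<9\sqrt6/25<1$, which contradicts $u\in\mathcal U$. The claim is proved.

At the first point of each ray, $H\ge(1-o(1))m$. By (G2) the ray meets a site with $\eta=1$ within $m^2$ steps, and $\theta=1-o(1)$ up to that site. The initial value of $H$ is at most the sum of its decreases along the way plus the value of $\eta H$ at that site. We sum over the rays and the six directions, multiply by $\beta$, and use (\ref{v2}) and $6\beta\le1$. This gives $\mathcal X\ge(5-o(1))m$ for $R=0$, and $\mathcal X\ge(16/3-o(1))m$ for $R\ge1$. Lemma~\ref{l1} and Proposition~\ref{p1} are proved.

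\subsection{A weighted Korn inequality}

\begin{proposition}\label{p2}
There are positive stationary fields $W,V$ with $\av{W_0^2}+\av{V_0^2}\le C$ such that, almost surely, for all $u$ with bounded $Du$,
\begin{gather}
s_u(x)^2\le\frac{W_x}n\sum_b\varphi(x_b-x)^{1/2}(a_b\cdot u)^2,\label{k1}\\
\sum_y|Du(y)|^2/V_y\le\|\hat B^Tu\|^2 .\label{k2}
\end{gather}
Moreover, $E_R\ge c$.
\end{proposition}

\begin{proof}
Let $w_y$ be the translate of $w$ to $y$, and put $W_x=\sup_{y\in x+r\Z^3}\varphi(y-x)^{1/2}/w_y$. Then $\av{W_0^2}\le\av{w^{-2}}\sum_{y\in r\Z^3}\varphi(y)\le C$.

Assume $s_u(x)>0$, and let $y$ maximize $\varphi(y-x)s_u(y)^2$ over $x+r\Z^3$. Since $\varphi(z)\varphi(z')\le\varphi(z+z')$, the function $u(\cdot+y)/s_u(y)$ belongs to $\mathcal U$. Therefore
\[
s_u(x)^2\le\varphi(y-x)s_u(y)^2\le\frac{\varphi(y-x)}{nw_y}\sum_b\varphi(x_b-y)(a_b\cdot u)^2 .
\]
The same property of $\varphi$ now gives (\ref{k1}). Divide (\ref{k1}) by $W_x$ and sum over $x$, using $\sum_x\varphi(x)^{1/2}\le Cn$. By the convexity of $1/t$ we obtain (\ref{k2}) with $V_y=Cn^{-1}\sum_{x\in y+\Lambda_R}W_x$.

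Finally, let $u=X_1+\chi$ as in (\ref{defs}). Since $\av{D\chi}=0$, we have $\av{s_u(0)}\ge\sqrt2$. By (\ref{k1}) and stationarity,
\[
2\le\av{W_0}\av{s_u(0)^2/W_0}\le C\Big\langle\sum_{x_b=0}(a_b\cdot u)^2\Big\rangle .\qedhere
\]
\end{proof}

\section{Density of vibrational states}

For $z>0$ let $\hat G=\hat G(z)=(\hat M+z)^{-1}$. Its average is a convolution operator, whose symbol we denote by $G(k,z)$. Put
\[
F_R(z)=\tau(\hat G)=\int\frac{dN_R(\omega)}{\omega^2+z},\qquad\gamma_R(z)=\kappa+zF_R(z).
\]
Let $q_b=a_b\cdot\hat Ga_b\in[0,1)$. By stationarity $\langle\sum_{x_b=0}q_b\rangle=\tau(\hat M\hat G)=1-zF_R$. So for all $\kappa\in[0,1]$ we have an exact form of the Maxwell count:
\begin{equation}\label{count}
\Big\langle\sum_{x_b=0}(1-q_b)\Big\rangle=\gamma_R(z).
\end{equation}

\subsection{Rectangular matrix}

In this notation the correlated Wishart approximation reads
\begin{equation}\label{mf}
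F_\infty(z)=\int_k\frac1{z+\gamma(z)\varepsilon(k)},\qquad\gamma(z)=\kappa+zF_\infty(z).
\end{equation}
Indeed, with $Z=-z/\gamma$ and $z=-\omega^2$ it becomes $\kappa Z+Z^2\int_k(Z-\varepsilon)^{-1}=\omega^2$, the equation of the critical horizon in \cite{CBP,CB}. For $z>0$ there is exactly one solution $\gamma\ge\kappa$, because the integral decreases in $\gamma$.

The next estimate bounds the effect of the higher correlations. Gaussian integration by parts is the standard route to such equations \cite{PS}. Proposition~\ref{p2} makes the error relative and uniform as $k,z\to0$.

\begin{proposition}\label{p3}
For all $R\ge0$, all $z>0$ and almost all $k$,
\begin{equation}\label{rel}
\big|\big(z+\gamma_R(z)\varepsilon(k)\big)G(k,z)-1\big|\le Cn^{-1/4}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\zeta(y)=n^{-1}\sum_{x_b\in y+\Lambda_R}(1-q_b)\in[0,2]$. By (\ref{count}), $\av\zeta=\gamma_R$. The matrix $\hat Q=1-\hat B^T\hat G\hat B$ satisfies $0\le\hat Q\le1$, so $\sum_bQ_{bb'}^2\le Q_{b'b'}$. By the rank-one formula for the resolvent, deleting a bond $b'$ decreases $\zeta(y)$ by
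\[
\Delta_{b'}(y)=\frac1n\sum_{x_b\in y+\Lambda_R}\frac{Q_{bb'}^2}{Q_{b'b'}} .
\]
Thus $0\le\Delta_{b'}\le1/n$ and $\sum_y\Delta_{b'}(y)\le1$. The Efron--Stein inequality \cite{BLM} states that a square-integrable function $Y$ of independent variables obeys $\operatorname{Var}Y\le\sum_i\av{(Y-Y_i)^2}$ whenever $Y_i$ does not depend on the $i$th variable. We take as one variable the presence and the coefficients of one possible bond. By stationarity,
\[
\operatorname{Var}\zeta(0)\le\Big\langle\sum_{b'}\Delta_{b'}(0)^2\Big\rangle=\Big\langle\sum_{x_{b'}=0}\sum_y\Delta_{b'}(y)^2\Big\rangle\le\frac2n .
\]
Since $\zeta$ is bounded and $\av{V_0^2}\le C$, it follows that
\begin{equation}\label{var}
\av{(\zeta(0)-\gamma_R)^2V_0}\le Cn^{-1/2}.
\end{equation}

Let $f$ be finitely supported and $u=\hat Gf$. The derivative of $a_b\cdot u$ with respect to $a_b$ in a direction $d$ is $(1-q_b)\,d\cdot u-(d\cdot\hat Ga_b)(a_b\cdot u)$. The covariance of $a_b$ is $\hat C_{x_b}$. Integrating by parts in the identity $(f,f)=z(f,u)+\sum_b(a_b\cdot f)(a_b\cdot u)$, we find
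\begin{align*}
(f,f)-\big(f,(z+\gamma_R\hat C)\langle\hat G\rangle f\big)
={}&\Big\langle\sum_y(\zeta(y)-\gamma_R)\,Df(y)\cdot Du(y)\Big\rangle\\
&-\Big\langle\sum_b(f,\hat C_{x_b}\hat Ga_b)(a_b\cdot u)\Big\rangle .
\end{align*}
We have $\|\hat B^Tu\|^2\le(f,\hat Gf)$. By the Cauchy--Schwarz inequality, (\ref{k2}) and (\ref{var}), the modulus of the first term is at most
\[
Cn^{-1/4}(f,\hat Cf)^{1/2}(f,\langle\hat G\rangle f)^{1/2}.
\]
For the second term, (\ref{k1}) and $\|\hat B^T\hat Ga_b\|^2\le q_b\le1$ give
\[
|(f,\hat C_{x_b}\hat Ga_b)|\le s_f(x_b)\,s_{\hat Ga_b}(x_b)\le s_f(x_b)(W_{x_b}/n)^{1/2}.
\]
So this term obeys the same bound. By continuity the resulting inequality holds for all $f\in\ell^2$. We concentrate the Fourier transform of $f$ near a pair of Lebesgue points $\pm k$. For $Y=(z+\gamma_R\varepsilon)G$ this yields
\[
|1-Y|\le Cn^{-1/4}(\varepsilon G)^{1/2}\le Cn^{-1/4}(Y/\kappa)^{1/2},
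\]
which implies (\ref{rel}).
\end{proof}

\subsection{Square matrix}

The following bound includes the case $\kappa=0$.

\begin{proposition}\label{p4}
There is an absolute constant $c>0$ such that $(1+24F_R(z))(\kappa+zF_R(z))\ge c$ for all $R\ge0$, $0\le\kappa\le1$ and $z>0$.
\end{proposition}

\begin{proof}
All constants in this proof are absolute. Let $b$ be the first bond at the origin and $\hat G'$ the resolvent without it. Condition on all other bonds. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\hat T=\hat C_0^{1/2}\hat G'\hat C_0^{1/2}$. Write $a_b=\hat C_0^{1/2}g$, where $g$ has independent standard Gaussian components $g_i$ in the eigenbasis. Then
\[
1-q_b=\frac1{1+g\cdot\hat Tg},\qquad
\hat C_0^{1/2}\hat G\hat C_0^{1/2}=\hat T-\frac{\hat Tgg^T\hat T}{1+g\cdot\hat Tg}.
\]
Put $S=1+\sum_{i\ge2}\lambda_i$ and $Y=\sqrt{S(S+\lambda_1)}$. The event $\lambda_1g_1^2\le S$ has probability at least $cS/Y$. By Jensen's inequality in $g_2,g_3,\dots$, the conditional mean of $1-q_b$ is therefore at least $c/Y$.

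The second matrix above is nonnegative and has trace at least $S-1$. By the Paley--Zygmund inequality, $1+\sum_{i\ge2}\lambda_ig_i^2\ge S/2$ with probability at least $1/12$. If also $\lambda_1g_1^2\le S$, the $(1,1)$ entry of this matrix is at least $\lambda_1/3$. So the conditional mean of $1+\operatorname{tr}\hat C_0\hat G$ is at least $c(S+\lambda_1S/Y)\ge cY$.

It remains to use $\av Y\av{1/Y}\ge1$, the bound $\av{1-q_b}\le\gamma_R$ from (\ref{count}), and $\langle\operatorname{tr}\hat C_0\hat G\rangle=\tau(\hat C\hat G)\le24F_R$.
\end{proof}

\section{Low-frequency asymptotics}

\begin{theorem}\label{t1}
Let $R\ge0$ and $0<\kappa\le1$. Then $E_R\ge c(\kappa)>0$, $N_R(\omega)\le C(\kappa)\,\omega^3$ for all $\omega>0$, and
\[
\lim_{\omega\to0}\frac{N_R(\omega)}{\omega^3}=\frac1{6\pi^2E_R^{3/2}} .
\]
For $\kappa=0$ and every $R\ge0$, one has instead $\limsup_{\omega\to0}N_R(\omega)/\omega>0$.
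\end{theorem}

The bound on $E_R$ is part of Proposition~\ref{p2}. For $\kappa=0$, Proposition~\ref{p4} gives $F_R(z)\ge cz^{-1/2}$ at small $z$, which excludes $N_R(\omega)=o(\omega)$. To prove the other statements we treat short and long waves separately.

\subsection{Short waves}

Let $\hat P=1_{[0,\omega^2]}(\hat M)$, and let $\hat\Pi_\rho$ be the Fourier projection onto $|k|>\rho$.

\begin{lemma}\label{l2}
For all $\omega>0$ and $T\ge1$, we have $N_R(\omega)\le C\omega^3$ and $\tau(\hat\Pi_{T\omega}\hat P)\le CT^{-1/2}\omega^3$.
\end{lemma}

\begin{proof}
The argument is a stationary form of the Kato--Seiler--Simon estimate \cite{Simon}. By (\ref{k2}), the operator $\hat Y=V^{-1/2}D\hat P$ has norm at most $\omega$. With $\hat K=D\hat C^{-2}\hat\Pi_\rho D^T$ we have
\[
\hat P\hat\Pi_\rho\hat P=(V^{1/2}\hat Y)^T\hat K(V^{1/2}\hat Y).
\]
The symbol of $\hat K$ is a $6\times6$ matrix of rank one, with eigenvalue $1/\varepsilon(k)$, for $|k|>\rho$, and it vanishes elsewhere. Hence
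\[
\|\hat P\hat\Pi_\rho\hat P\|_2^2\le\omega^4\sum_x\av{V_0V_x}\|\hat K(0,x)\|_{\rm HS}^2
\le\omega^4\av{V_0^2}\int_k\frac{1_{|k|>\rho}}{\varepsilon^2}\le\frac{C\omega^4}\rho .
\]
To justify the first step, replace the two explicit factors $V^{1/2}$ by $\min(V,t)^{1/2}$ and let $t\to\infty$. The operators stay uniformly bounded and converge strongly.

By the Cauchy--Schwarz inequality,
\[
\tau(\hat\Pi_\rho\hat P)=\tau(\hat P\cdot\hat P\hat\Pi_\rho\hat P)\le CN_R(\omega)^{1/2}\omega^2\rho^{-1/2}.
\]
Also $\tau((1-\hat\Pi_\rho)\hat P)\le\rho^3$. Taking $\rho=\omega$ gives the first statement. Taking $\rho=T\omega$ then gives the second.
\end{proof}

\subsection{Long waves}

For a real Schwartz function $f$ on $\R^3$, let $\tilde f$ be its Fourier transform and $f_\omega(x)=f(\omega x)$.

\begin{lemma}\label{l3}
For fixed $R$, every such $f$ and every $z>0$,
\begin{equation}\label{hom}
\omega^5\big(f_\omega,\langle\hat G(\omega^2z)\rangle f_\omega\big)\to\int_{\R^3}\frac{|\tilde f(k)|^2}{z+E|k|^2}\frac{dk}{(2\pi)^3}\qquad(\omega\to0),
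\end{equation}
with $E=E_R$.
\end{lemma}

\begin{proof}
We follow the variational method of homogenization \cite{JKO,NSS}, with (\ref{k2}) in place of ellipticity. Constants in this proof may depend on $R$, $z$, the test functions and the realization. Since $\|\hat G(\omega^2z)\|\le1/(\omega^2z)$, it suffices to take $f\in C_c^\infty$ and to prove almost sure convergence without the average. We use the ergodic theorem in the following form \cite{JKO}: a stationary field with a finite $p$th moment, $p\ge1$, rescaled to $\omega\Z^3$, converges almost surely to its mean, weakly in $L^p_{\rm loc}$.

Give stationary fields on bonds the scalar product $\langle\sum_{x_b=0}\sigma_b\sigma_b'\rangle$. Let $\sigma^i$ be the projection of $\hat B^TX_i$ onto the orthogonal complement of all $\hat B^T\chi$ with $\chi$ bounded and stationary. Orthogonality and stationarity give $\hat B\sigma^i=0$ at every site. By cubic symmetry,
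\[
\Big\langle\sum_{x_b=0}\sigma_b^i\sigma_b^j\Big\rangle=\Big\langle\sum_{x_b=0}\sigma_b^i\,(a_b\cdot X_j)\Big\rangle=E\delta_{ij}.
\]

The quantity $-\omega^5(f_\omega,\hat G(\omega^2z)f_\omega)$ is the minimum of
\[
\mathcal F_\omega(U)=\omega\|\hat B^TU\|^2+z\omega^3\|U\|^2-2\omega^3(f_\omega,U).
\]
We must show that it tends to the minimum of $\mathcal F(u)=\int(E|\nabla u|^2+zu^2-2fu)$ over $H^1(\R^3)$.

For the upper bound take $u\in C_c^\infty$, bounded stationary fields $\chi_i$, and
\[
U(x)=u(\omega x)+\omega\sum_i\partial_iu(\omega x)\chi_i(x).
\]
By the sum rule, $a_b\cdot U=\omega\sum_i\partial_iu(\omega x_b)\,a_b\cdot(X_i+\chi_i)+O(\omega^2|a_b|)$. Apply the ergodic theorem, and then let $\hat B^T(X_i+\chi_i)\to\sigma^i$ along a sequence. This gives $\limsup\min\mathcal F_\omega\le\mathcal F(u)$.

For the lower bound let $U$ be the minimizer. Then $\omega\|\hat B^TU\|^2+\omega^3\|U\|^2$ is bounded. Summing over those $x$ for which $\omega x$ lies in a fixed ball, we get from H\"older's inequality and (\ref{k2})
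\[
\omega^3\sum|DU/\omega|^{4/3}\le\big(\omega\|\hat B^TU\|^2\big)^{2/3}\Big(\omega^3\sum V_x^2\Big)^{1/3}=O(1).
\]
So the rescaled multilinear interpolants of $U$ are bounded in $W^{1,4/3}_{\rm loc}$, whose Sobolev exponent is $12/5>7/3$. Any sequence $\omega\to0$ therefore has a subsequence along which they converge in $L^{7/3}_{\rm loc}$ to some $u\in L^2$. The piecewise constant interpolants have the same limit, since they are bounded in $L^{12/5}_{\rm loc}$ and differ from the multilinear ones by $O(\omega)$ in $L^{4/3}_{\rm loc}$.

For $g\in C_c^\infty(\R^3;\R^3)$ put $t_b=\sum_ig_i(\omega x_b)\sigma_b^i$. Then
\[
\omega\|\hat B^TU\|^2\ge2\omega^2(U,\hat Bt)-\omega^3\|t\|^2,\qquad\omega^3\|t\|^2\to E\int|g|^2 .
\]
Since $\hat B\sigma^i=0$,
\begin{gather*}
(\hat Bt)(y)=-\omega\sum_{i,j}\partial_jg_i(\omega y)\,T_{ij}(y)+O\Big(\omega^2\sum_{b,i}|a_b(y)\sigma_b^i|\Big),\\
T_{ij}(y)=\sum_ba_b(y)\,\sigma^i_b\,(y-x_b)_j .
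\end{gather*}
The stationary fields here have finite moments of order $7/4$, because $a_b$ is Gaussian and $\sigma^i$ is square integrable. Also $\av{T_{ij}}=E\delta_{ij}$. The exponents $7/3$ and $7/4$ are conjugate, so $\omega^2(U,\hat Bt)\to-E\int u\operatorname{div}g$. Taking the supremum over $g$ shows that $u\in H^1$ and $\liminf\omega\|\hat B^TU\|^2\ge E\int|\nabla u|^2$. The second term of $\mathcal F_\omega$ is lower semicontinuous and the third converges. Hence $\liminf\min\mathcal F_\omega\ge\min\mathcal F$.
\end{proof}

\subsection{The Debye law}

Together with Lemma~\ref{l3}, the next lemma completes the proof of Theorem~\ref{t1}. We allow $R$ to vary, for use in the next section.

\begin{lemma}\label{l4}
Consider a sequence of pairs $(R,\omega)$ with $\omega\to0$, and a number $E>0$. Suppose that (\ref{hom}) holds along this sequence for all $z>0$ and all real $f$ with $\tilde f\in C_c^\infty$. Then $N_R(\omega)/\omega^3\to1/(6\pi^2E^{3/2})$.
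\end{lemma}

\begin{proof}
Take $T>\max(1,E^{-1/2})$ and an even $\tilde f$ with $0\le\tilde f\le1$, equal to one for $|k|\le T$. The left side of (\ref{hom}) is the Stieltjes transform of the averaged spectral measure of $\hat M/\omega^2$ in the vector $\omega^{3/2}f_\omega$. These measures therefore converge to the spectral measure of $-E\Delta$ in $f$, which has no atoms. Thus
\[
\omega^3(f_\omega,\langle\hat P\rangle f_\omega)\to\int_{E|k|^2\le1}\frac{dk}{(2\pi)^3}=\frac1{6\pi^2E^{3/2}} .
\]
Let $p(k)\ge0$ be the symbol of $\langle\hat P\rangle$, so that $N_R(\omega)=\int_kp$. By Poisson summation, for small $\omega$ the left side equals $\omega^{-3}\int_k\tilde f(k/\omega)^2p(k)$. By Lemma~\ref{l2} this differs from $N_R(\omega)/\omega^3$ by at most $CT^{-1/2}$. Let $T\to\infty$.
\end{proof}

\section{Young modulus and boson peak frequency}

We can now compare the sparse model with Eq.~(\ref{mf}) on the whole frequency axis.

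\begin{theorem}\label{t2}
Fix $0<\kappa\le1$. The solution of (\ref{mf}) has the form $F_\infty(z)=\int dN_\infty(\omega)/(\omega^2+z)$, where $N_\infty$ is a continuous distribution function, positive for $\omega>0$. One has
\[
|E_R-2\kappa|\le C(\kappa)(2R+1)^{-3/4},\qquad
\lim_{R\to\infty}\ \sup_{\omega>0}\Big|\frac{N_R(\omega)}{N_\infty(\omega)}-1\Big|=0 .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{l2}, $F_R\le C$. So $\gamma_R(z)\to\kappa$ as $z\to0$, uniformly in $R$. For $\tilde f\in C_c^\infty$ and small $\omega$, the left side of (\ref{hom}) equals
\begin{equation}\label{joint}
\int_{\R^3}|\tilde f(k)|^2\omega^2G(\omega k,\omega^2z)\frac{dk}{(2\pi)^3}
=\big(1+O(n^{-1/4})+o(1)\big)\int_{\R^3}\frac{|\tilde f(k)|^2}{z+2\kappa|k|^2}\frac{dk}{(2\pi)^3}.
\end{equation}
Here we used (\ref{rel}). The constant in $O(n^{-1/4})$ depends only on $\kappa$, and $o(1)\to0$ as $\omega\to0$, uniformly in $R$. Compare this with Lemma~\ref{l3} at fixed $R$ and let $z\to0$. We get $|1/E_R-1/(2\kappa)|\le Cn^{-1/4}$. Since $E_R\le4$, this proves the bound on $E_R$.

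For fixed $z$, integrating (\ref{rel}) shows that every limit point of $\gamma_R(z)$ as $R\to\infty$ solves (\ref{mf}). Hence $F_R\to F_\infty$. Since $\int\omega^2dN_R=12(1+\kappa)$, the functions $N_R$ converge weakly to a distribution function $N_\infty$, and $N_\infty(\omega)\le C\omega^3$.

For nonreal $z$, the number $z/\gamma=(\kappa/z+F_\infty)^{-1}$ is nonreal. So the identity $\gamma F_\infty=\int_k(z/\gamma+\varepsilon)^{-1}$ continues analytically to such $z$. Its right side is bounded, because $|\int_ke^{it\varepsilon}|=|J_0(4t)|^3$ is integrable in $t$, where $J_0$ is the Bessel function. Thus $|(\kappa+zF_\infty)F_\infty|$ is bounded, and $F_\infty$ is bounded near each point of the negative axis. It follows that $N_\infty$ is continuous, and therefore $N_R\to N_\infty$ uniformly.

By (\ref{joint}) and Lemma~\ref{l4}, $N_R(\omega)/\omega^3\to1/(6\pi^2(2\kappa)^{3/2})$ along \emph{every} sequence with $R\to\infty$ and $\omega\to0$. Letting $R$ grow fast enough, we see that $N_\infty(\omega)/\omega^3$ has the same limit. In particular $N_\infty(\omega)>0$ for $\omega>0$. So $N_R/N_\infty\to1$ along every such sequence. The ratio also tends to one uniformly on each half-line $\omega\ge\omega_0>0$. This proves the theorem.
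\end{proof}

Because the error is relative and uniform, it survives division by the Debye law. Let $N_D(\omega)=\omega^3/(6\pi^2E_R^{3/2})$, with the true modulus of the sparse model. We define the reduced VDOS in a window of relative width $h>0$ by
\[
\mathcal R_h(\omega)=\frac{N_R((1+h)\omega)-N_R(\omega)}{N_D((1+h)\omega)-N_D(\omega)} .
\]
By Theorem~\ref{t1}, $\mathcal R_h(\omega)\to1$ as $\omega\to0$. Put
\[
\omega_c=\frac\kappa{2\sqrt{I_1}},\qquad\Phi(x)=x^{-2}\sqrt{(1-x^{-2})_+}\,.
\]
This frequency and this profile were found in \cite{CBP} within the approximation (\ref{mf}).

\begin{theorem}\label{t3}
Let $\epsilon>0$. If $0<h<h_0(\epsilon)$, $0<\kappa<\kappa_0(\epsilon,h)$ and $R\ge R_0(\epsilon,h,\kappa)$, then
\begin{equation}\label{peak}
\sup_{\omega>0}\Big|\sqrt\kappa\,\mathcal R_h(\omega)-16\pi(2I_1)^{3/2}\,\Phi(\omega/\omega_c)\Big|<\epsilon .
\end{equation}
\end{theorem}

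\begin{proof}
Fix $h$ and $\kappa$. By Theorem~\ref{t2} and the bound $N_\infty\le C(\kappa)\omega^3$, the function $\mathcal R_h$ converges uniformly, as $R\to\infty$, to the same expression with $N_\infty$ and $E=2\kappa$. It suffices to treat this limit. From now on the constants are absolute. Put
\[
\Psi_\kappa(x)=\frac\pi\kappa N_\infty(x\omega_c),\qquad\Psi(x)=\int_0^xt^2\Phi(t)\,dt .
\]
We claim that
\begin{equation}\label{unif}
\sup_{x>0}x^{-3}|\Psi_\kappa(x)-\Psi(x)|\to0\qquad(\kappa\to0).
\end{equation}

Equation (\ref{mf}) gives
\begin{equation}\label{quad}
\gamma(\gamma-\kappa)=z\int_k\frac1{z/\gamma+\varepsilon}\le zI_1 .
\end{equation}
Let $z=\omega_c^2y$ with $y>0$ fixed. Then $z/\gamma\le z/\kappa\to0$, so $\gamma/\kappa\to(1+\sqrt{1+y})/2$. Hence
\[
\int\frac{d\Psi_\kappa(x)}{x^2+y}=\frac{\pi(\gamma/\kappa-1)}y\to\frac{\pi(\sqrt{1+y}-1)}{2y}=\int\frac{d\Psi(x)}{x^2+y}.
\]
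Since $\Psi$ is continuous, $\Psi_\kappa\to\Psi$ locally uniformly.

For large $x$ we use (\ref{quad}) with $z=\omega^2$. It gives $N_\infty(\omega)\le2zF_\infty=2(\gamma-\kappa)\le2\sqrt{I_1}\,\omega$. So $\Psi_\kappa(x)\le\pi x$, while $\Psi(x)\le x$.

For small $x$ note that $0\le\gamma'=(zF_\infty)'\le F_\infty\le I_1/\kappa$. Therefore, again with $z=\omega^2$,
\[
N_\infty(\omega)\le-4z^2F_\infty'(z)=4z^2\int_k\frac{1+\gamma'\varepsilon}{(z+\gamma\varepsilon)^2}
\le C\Big(\frac{\omega^3}{\kappa^{3/2}}+\frac{\omega^4}{\kappa^3}\Big).
\]
Thus $x^{-3}\Psi_\kappa(x)\le C(\sqrt\kappa+x)$, while $\Psi=0$ on $[0,1]$. This proves (\ref{unif}).

At $\omega=x\omega_c$, the limit of $\sqrt\kappa\,\mathcal R_h$ as $R\to\infty$ equals
\[
48\pi(2I_1)^{3/2}\,\frac{\Psi_\kappa((1+h)x)-\Psi_\kappa(x)}{((1+h)^3-1)\,x^3}.
\]
By (\ref{unif}), as $\kappa\to0$ this converges uniformly to $16\pi(2I_1)^{3/2}$ times the mean of $\Phi$ over $[x,(1+h)x]$ with weight $t^2$. The function $\Phi$ is uniformly continuous in $\log x$, so this mean converges uniformly to $\Phi(x)$ as $h\to0$.
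\end{proof}

The profile $\Phi$ vanishes at zero and at infinity. Its only maximum is $2/3^{3/2}$, attained at $x=\sqrt{3/2}$. Let $\omega_b$ be any frequency at which $\mathcal R_h$ is within one of its supremum over all $\omega>0$. Since $E_R\to2\kappa$, Eq.~(\ref{peak}) shows that in the regime of Theorem~\ref{t3} the relations
\begin{equation}
\omega_b\simeq\sqrt{\frac3{32I_1}}\,E_R,\qquad
\mathcal R_h(\omega_b)\simeq32\pi\Big(\frac{2I_1}3\Big)^{3/2}\kappa^{-1/2}
\end{equation}
hold with any prescribed relative accuracy. Thus the linear relation of \cite{CBP} between the boson peak frequency and the Young modulus holds asymptotically in a three-dimensional system with finite-range interaction.

\section{Conclusion}

We have shown that any positive density of excess bonds makes the sparse Gaussian lattice $\hat M=\hat B\hat B^T$ rigid. The number of its low-frequency modes is then given to leading order by the Debye law with the static Young modulus. This includes the nearest-neighbor model, and the condition $\kappa>0$ cannot be removed from the Debye law. For a large bond radius the correlated Wishart equations give the integrated VDOS with a small relative error down to zero frequency. For small $\kappa$ and a sufficiently large finite radius, this determines the height, the position and the leading shape of the boson peak in the window-averaged VDOS. Whether $E$ and $\omega_b$ are of order $\kappa$ as $\kappa\to0$ at a \emph{fixed} radius remains open.

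\end{document}
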